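# Doubly Robust Versions of Arbitrary Estimators for Censored Data: Squared Error Bounds under Positivity and Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an arbitrary algorithm written for uncensored data can be made doubly robust when the data are coarsened at random. We start from fits of the full data distribution and the censoring mechanism, built on an independent sample. We assume that the probability of a complete record is bounded away from zero, and that both fitted likelihoods are within a known factor of the true ones. Let $\eta$ be the $L^2$ norm of the product of their relative errors.

Our estimator applies the double robust mapping to every argument of the algorithm and averages over subsamples. For any parameter in a separable Hilbert space, its mean squared error is at most $\exp(O(n\eta^2))$ times that of the original algorithm on an uncensored sample of expected size proportional to $n$. No stability of the algorithm or differentiability of the parameter is needed. For regression with a bounded response, a second estimator replaces the exponential factor by a constant arbitrarily close to one, at the price of an additive remainder of order $\eta^2+n^{-1}\log n$. The dependence on $\eta$ in both bounds is optimal up to constants in the worst case.

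The estimators require exponential computation in general. We prove that exponentially many calls are unavoidable when the algorithm is a black box, and that the first guarantee cannot be obtained by simulating an uncensored sample.

## 1 Introduction

Most statistical algorithms, and most of what is known about them, concern complete independent observations. When observations are missing or censored, one would like to reuse both the algorithms and their guarantees. Rubin and van der Laan (2005) proposed a way to do this for nonparametric regression. They replace each response by a *doubly robust* imputation, which has the correct conditional mean if either the full data distribution or the censoring mechanism is fitted correctly. They recommended the method for any black box algorithm. For five families of algorithms, they bounded the risk by a full data bound plus an imputation remainder.

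Later work has sharpened the remainder to a product of two errors and extended the theory, under conditions on the algorithm or the parameter.

- Kennedy (2023) and Sandqvist (2024) require the regression algorithm to be stable, a property verified for linear smoothers. Yang et al. (2023) analyze a particular series estimator.
- van der Laan and Dudoit (2003) treat empirical risk minimizers. Foster and Syrgkanis (2023) allow a black box, provided it has an excess risk bound for the problem defined by the estimated nuisance parameters.
- van der Laan and Robins (2003), Chernozhukov et al. (2018), and Luedtke and Chung (2024) treat pathwise differentiable parameters. Each parameter needs its own derivative and its own remainder analysis.

A good algorithm may meet none of these conditions. It may be discontinuous, exploit the shape of the noise, or reject imputed responses as illegal input. We ask whether it is enough that the algorithm works on uncensored data from the true distribution.

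We show that it is enough for squared error loss, if complete records have probability bounded away from zero and the fitted likelihoods are within a known factor of the true ones. Write $\eta$ for the $L^2$ norm of the product of the two relative errors. Our results are as follows.

- **Any parameter.** Under these two assumptions, and given an upper bound $\bar\eta$ on $\eta$, a censored sample of size $n$ is worth order $\min(n,\bar\eta^{-2})$ uncensored observations. This holds for every estimator of every Hilbert-valued parameter, and at each distribution separately (Theorem 4.1).
- **Any regression algorithm.** Under the same assumptions and for a bounded response, we attain $1+\gamma$ times the algorithm's risk on a proportional number of uncensored observations, plus $O(\eta^2+n^{-1}\log n)$. The covariates may also be censored, and $\eta$ need not be known (Theorem 5.3). The two assumptions can be dropped if the covariates are observed, the imputed responses are bounded, and the algorithm tolerates every bounded response with the right conditional mean (Theorem 5.2).
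- **Limits.** The dependence on $\eta$ cannot be improved in general (Theorem 6.1). Black box procedures need exponentially many calls to obtain these guarantees (Theorem 6.2). In particular, no method of imputing once and running the algorithm once can obtain them.

Several ingredients come from elsewhere. Averaging over subsamples is subagging (Bühlmann and Yu, 2002), and doubly robust U-statistics of fixed order appear in Mao (2018). The proof of Theorem 4.1 was suggested by the comparison of noisy channels with erasure channels in the "less noisy" order, which is preserved under products (Körner and Marton, 1977; Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). Hopkins et al. (2022) make learners robust by running them on many relabelings and validating the outputs. Our bound on the number of runs is related to channel simulation (Harsha et al., 2010), and our validation step is a median-of-means comparison (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

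Section 2 defines the estimator, and section 3 gives examples. Section 4 treats general parameters and efficiency, section 5 treats regression, and section 6 gives lower bounds. Proofs are collected in the appendix.

## 2 Formal Setup and Estimator

All sample spaces are standard Borel. The *full data* $X$ has law $F$, the *observed data* $O$ has conditional law $G$ given $X$, and $P$ is their joint law. We see i.i.d. copies $O_1,\dots,O_n$. Let $W$ be a part of $X$ that is always observed, possibly empty.

We are given a fit $F_1(\cdot\mid W)$ of the conditional law of $X$ and a fit $G_1$ of $G$. We treat them as fixed. If they come from an independent sample, all statements hold conditionally on that sample. The law of $W$ is arbitrary and is never estimated. For the analysis, $F_1$ denotes the fitted conditional law combined with the true law of $W$. The pair $(F_1,G_1)$ defines a joint law $P_1$, with expectation $E_1$.

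The two assumptions involve known constants $\epsilon\in(0,1]$ and $\Lambda\ge1$.

**(A1)** There is an observed indicator $\Delta$ such that $O$ determines $X$ when $\Delta=1$, and $P_1(\Delta=1\mid X)\ge\epsilon$.

**(A2)** We have $dP_1/dP=f(X)g(O)$, where $f=dF_1/dF$ and $g=dG_1/dG$ take values in $[\Lambda^{-1},\Lambda]$.

That $g$ depends only on $O$ follows from coarsening at random for $G$ and $G_1$ (Gill et al., 1997), and this is our only use of that condition. Neither fit has to be consistent. Put $\bar f(O)=E[f(X)\mid O]$ and

$$\rho(O)=(1-\bar f(O))(1-g(O)),\qquad \eta^2=E\rho^2,\qquad V=\Lambda^3/\epsilon. \tag{1}$$

We call $\eta$ the *product error*. It vanishes if either fit is correct. It also vanishes if one fit is correct on some unknown set of values of $W$ and the other is correct on the complement.

Define the fitted score operator, its adjoint, and the information operator by

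$$lh=E_1[h(X)\mid O],\qquad l^Tu=E_1[u(O)\mid X],\qquad I=l^Tl.$$

By (A1), $\epsilon E_1h^2\le E_1(lh)^2\le E_1h^2$. Thus $I$ is self-adjoint on $L^2(F_1)$ with spectrum in $[\epsilon,1]$. The *double robust mapping* is

$$A=l\,I^{-1}=l\sum_{k\ge0}(\mathrm{Id}-I)^k. \tag{2}$$

It is linear and $A1=1$. Rubin and van der Laan apply it to the response. We will apply it to all square integrable functions, using the following quantitative form of their Lemma 2.1.

**Lemma 2.1.** *Under (A1) and (A2), every $\phi\in L^2(F)$ satisfies*

$$E(A\phi)^2\le V\,E\phi^2,\qquad E[(1-\rho)A\phi]=E\phi. \tag{3}$$

□

A *full data algorithm* is a sequence $T=(T_N)_{N\ge0}$, where $T_N(x_1,\dots,x_N)$ is a square integrable statistic with values in a separable Hilbert space $\mathcal H$. A randomized algorithm can be replaced by its average over its internal randomness, which does not increase mean squared error. Let $A^{\otimes N}T_N$ be the function of $N$ observed records obtained by applying $A$ to each argument of $T_N$ in turn, coordinatewise in $\mathcal H$. For real numbers $c_1,\dots,c_n$, put

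$$\hat T(c_1,\dots,c_n)=\sum_{S\subset\{1,\dots,n\}}\ \prod_{i\in S}c_i\prod_{i\notin S}(1-c_i)\ \big(A^{\otimes|S|}T_{|S|}\big)(O_i:i\in S). \tag{4}$$

*Our basic estimator is $\hat T_n=\hat T(c,\dots,c)$, for a constant $0<c<1/V$.*

This is a statistic. Truncating the series in (2) gives signed kernels that depend only on the fits. The corresponding versions of (4) converge geometrically in mean square, and hence almost surely. We always use this pointwise limit, setting it to zero where it does not exist.

Our benchmark is the risk of the original algorithm on uncensored data,

$$R_{n,c}(\theta)=E\|T_N(X_1,\dots,X_N)-\theta\|^2,\qquad N\sim\mathrm{Binomial}(n,c), \tag{5}$$

with $N$ independent of the $X_i$.

The subsampling in (4) is essential. Each application of $A$ can multiply a second moment by $V$, so $A^{\otimes n}T_n$ can have exponentially large variance. However, a record that is included at random with probability $c$ contributes variance of order $c$. Its imputed replacement, entered with the deterministic weight $c$, contributes variance of order $c^2V$. When $cV<1$ the replacement is less noisy, and it can be made $n$ times.

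## 3 Examples

### 3.1 A Missing Response

Let $X=(W,Y)$ and $O=(W,C,CY)$, where the indicator $C$ is independent of $Y$ given $W$. Write $\pi(W)=P(C=1\mid W)$, and let $\pi_1\ge\epsilon$ be its fit. With $\bar\phi(W)=E_1[\phi\mid W]$,

$$A\phi=\bar\phi(W)+\frac{C}{\pi_1(W)}\{\phi(W,Y)-\bar\phi(W)\},\qquad \eta^2=E\Big[\frac{(\pi-\pi_1)^2}{\pi}(1-f)^2\Big].$$

If $Y\in\{0,1\}$ has conditional mean $Q(W)$ with fit $Q_1(W)$, then

$$\eta^2=E\Big[\frac{(\pi-\pi_1)^2(Q-Q_1)^2}{\pi Q(1-Q)}\Big],$$

which is the usual product of errors. The algorithm is only ever evaluated at binary responses, so (4) applies to binary regression software.

If $T_N$ is a linear smoother with weights depending on $W_1,\dots,W_N$, then $A^{\otimes N}T_N$ is the same smoother applied to the imputed responses $(AY)(O_i)$. In this case $\hat T_n$ is a subagged form of the estimator of Rubin and van der Laan.

### 3.2 Point-Treatment Studies

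Suppose we see $(W_0,C,Y_C)$, with a binary treatment $C$ that is unconfounded given $W_0$. Attach an independent fair coin $C'$ to each subject, and put $W=(W_0,C')$ and $X=(W,Y_{C'})$. Then $X$ is a record from a randomized trial. Its outcome is available when $C=C'$, and discarding the other outcomes gives the structure of section 3.1.

Our results therefore carry algorithms for randomized trials over to observational studies satisfying (A1) and (A2). The regression of $(2C'-1)Y_{C'}$ on baseline covariates is half the conditional treatment effect.

### 3.3 Right Censored Data

Let $Y$ be a survival time truncated at $t_0$, and let the censoring time $C$ be independent of $Y$ given $W$. Condition (A1) holds if $P_1(C\ge t_0\mid W)\ge\epsilon$.

On an uncensored record, $\bar f$ is the ratio of the fitted to the true density of $Y$, and $g$ is the ratio of the probabilities of remaining uncensored. On a censored record, $\bar f$ is a ratio of survival functions and $g$ is a ratio of censoring densities. For continuous times, (A2) thus requires fitted densities and excludes step function fits.

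### 3.4 Missing Covariates

Let $O=(J,X_J)$, where $J$ is a random set of coordinates and $P(J=j\mid X)=\pi_j(X_j)$. The patterns need not be monotone. Here $g$ is the ratio of the fitted to the true pattern probability, and $\bar f$ is the ratio of the marginal densities of $X_J$. Condition (A1) concerns the pattern in which everything is seen. Since (4) treats all coordinates alike, it covers regression with missing covariates, where imputing the response alone does not suffice.

## 4 General Parameters and Efficiency Theory

**Theorem 4.1.** *Assume (A1) and (A2), and let $0<c<1/V$. For every full data algorithm $T$, every $n$, and every $\theta\in\mathcal H$,*

$$E\|\hat T_n-\theta\|^2\le\exp\Big\{\frac{cV}{(1-cV)^2}\,n\eta^2\Big\}\,R_{n,c}(\theta). \tag{6}$$

*If $\eta=0$, then $\hat T_n$ has the same mean as $T_N$ in (5), and no larger variance.* □

We make several notes on this result.

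- If $\eta\le\bar\eta$, take $cV=\frac12\min\{1,1/(n\bar\eta^2)\}$. The factor in (6) is then at most $e^2$, and $N$ has mean $\min(n,\bar\eta^{-2})/(2V)$.
- An algorithm designed for the fixed sample size $N_0=\lfloor cn/2\rfloor$ can be run on the first $N_0$ records, returning zero if there are fewer. Then $R_{n,c}(\theta)\le E\|T_{N_0}-\theta\|^2+\|\theta\|^2e^{-cn/8}$.
- The estimator uses neither the parameter nor a model. When $\eta=O(n^{-1/2})$, it inherits every polynomial rate in mean square that $T$ has at the true distribution, including adaptive rates.
- Tests are covered by taking $T_N\in\{0,1\}$ and rejecting when $\hat T_n\ge1/2$. By Markov's inequality, each error probability is at most four times the right side of (6).
- The admissible fraction $1/V$ tends to $\epsilon$ as $\Lambda\to1$, and $\epsilon$ cannot be exceeded. To see this, let $X=\pm1$ be seen with known probability $\epsilon$, and take $T_N=(cn)^{-1}\sum_iX_i$. The last assertion of the theorem gives an unbiased estimator of $EX$ whose variance at $EX=0$ is at most $1/(cn)$. The Cramér–Rao bound is $1/(\epsilon n)$.

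Because (4) is linear in $T$, it also preserves asymptotic expansions. Let $A_0$ be the mapping (2) computed at the true $(F,G)$.

**Corollary 4.2.** *Suppose that $T$ is real-valued and*

$$T_N=\theta+\frac1N\sum_{i=1}^N\psi(X_i)+r_N,\qquad E\psi=0,\quad E\psi^2<\infty,\quad N\,Er_N^2\to0.$$

*Consider a sequence of fits satisfying (A1) and (A2) with fixed $\epsilon$ and $\Lambda$, such that $f_n\to1$ and $g_n\to1$ in probability and $n\eta_n^2\to0$. For fixed $0<c<1/V$,*

$$\hat T_n=\theta+\frac1n\sum_{i=1}^n(A_0\psi)(O_i)+o_P(n^{-1/2}).$$

□

When the full data model is locally saturated and $\psi$ is the gradient of the parameter, $A_0\psi$ is the efficient influence curve for the observed data (van der Laan and Robins, 2003). An efficient full data estimator with a mean square remainder is thus converted into an efficient censored data estimator, without knowledge of $\psi$. Even for a nonlinear parameter, no rate is required of either fit separately.

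## 5 Upper Bounds for Nonparametric Regression with Any Algorithm

Let $Z$ and $Y\in[-1,1]$ be functions of $X$, and let $m(z)=E[Y\mid Z=z]$. In this section and the next, $\|\cdot\|$ is the $L^2$ norm under the true law of $Z$. Algorithms return functions with values in $[-1,1]$, jointly measurable in the data and $z$. We write $C_0$ for an absolute constant.

In regression, $\eta^2$ may be negligible next to the full data risk while $n\eta^2$ is large. We therefore want an additive remainder. The idea is to perturb the fit by random signs. An oracle could tilt the law of the signs slightly and remove the bias exactly. We instead draw many untilted sign vectors, and select among the resulting fits on a test sample.

### 5.1 Selection among Randomly Perturbed Fits

Fix $\gamma\in(0,1/2]$ and $n\ge2$. Split the data into a test sample of size $n_t=\lceil\gamma n\rceil$ and a learning sample $O_1,\dots,O_{n_l}$, where $n_l=n-n_t$. Suppose that each $\xi\in\{-1,1\}^{n_l}$ yields a function $m_\xi$ with values in $[-1,1]$, computed from the learning sample.

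Suppose also that for any two functions $a,a'$ with values in $[-1,1]$ we have a statistic $\Psi_{a,a'}(O)$ such that

$$E\Psi_{a,a'}^2\le s^2\|a-a'\|^2,\qquad \big|E\Psi_{a,a'}-\|a-m\|^2+\|a'-m\|^2\big|\le\omega\|a-a'\|. \tag{7}$$

The constant $s\ge1$ is known, while $\omega$ need not be. Given a budget $M\le\infty$, we proceed as follows.

1. Draw independent uniform sign vectors $\xi^{(1)},\xi^{(2)},\dots$, and put $m^{(j)}=m_{\xi^{(j)}}$ and $L_j=\log(nj)$. Retain the finitely many $j\le M$ with $34L_j\le n_t$. If there are none, return $m_n=0$.
2. For retained $j,k$, divide the test sample into $\lceil16(L_j+L_k)\rceil$ blocks of the largest possible equal size. Let $D_{jk}$ be a median of the block means of $\Psi_{m^{(j)},m^{(k)}}$.
3. With $\lambda=3400s^2/(\gamma^2n_t)$, return the candidate $m_n=m^{(j)}$ that minimizes $\max_k\{D_{jk}+\lambda(L_j-L_k)\}$.

**Lemma 5.1.** *Assume (7). Let $v(O)$ take values in $[-1,1]$. Given the learning sample, let $\xi^*$ have independent sign coordinates with means $v(O_i)$. If $M\ge4n^4\exp(2nEv^2)$, then*

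$$E\|m_n-m\|^2\le(1+\gamma)E\|m_{\xi^*}-m\|^2+\frac{C_0}{\gamma^3}\Big(\omega^2+s^2Ev^2+\frac{s^2\log n}{n}\Big).$$

□

The procedure does not use $v$, and $M=\infty$ is always allowed.

### 5.2 Algorithms that Tolerate Any Response Distribution

We first take the setting envisaged by Rubin and van der Laan, in which the algorithm works for every bounded response with the right conditional mean. Suppose that $Z$ is observed. Let $\tilde Y(O)$ be any fixed imputation with $|\tilde Y|\le B$, where $B\ge1$, and let

$$\beta(Z)=E[\tilde Y\mid Z]-m(Z).$$

Let $\bar R_N$ be the supremum of the algorithm's risk on $N$ i.i.d. pairs $(Z,Y')$, over all laws in which $Z$ has its true distribution, $|Y'|\le3B$, and $E[Y'\mid Z]=m(Z)$. This involves only the one true regression function.

**Theorem 5.2.** *Let $m_\xi$ be the output of the algorithm on the pairs $(Z_i,\tilde Y_i+2B\xi_i)$, $i\le n_l$. Use the procedure of section 5.1 with $\Psi_{a,a'}=(\tilde Y-a(Z))^2-(\tilde Y-a'(Z))^2$ and $s=4B$. If $M\ge4n^4\exp\{n\|\beta\|^2/(2B^2)\}$, then*

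$$E\|m_n-m\|^2\le(1+\gamma)\bar R_{n_l}+\frac{C_0}{\gamma^3}\Big(\|\beta\|^2+\frac{B^2\log n}{n}\Big).$$

□

This result needs neither (A1) nor (A2), so it also applies to bounded imputations for current status data. By Jensen's inequality, $\|\beta\|$ is at most the $L^2$ distance from $\tilde Y$ to any imputation with the correct conditional mean. For the doubly robust imputation of a missing response, $\beta(Z)=E[(\pi/\pi_1-1)(Q-Q_1)\mid Z]$, where $Q=E[Y\mid W]$. Only $\pi$ and $Q$ then have to be fitted.

### 5.3 Arbitrary Algorithms

We now assume nothing about the behavior of the algorithm away from the true law $F$. Write $R_{n,c}$ for $E\|T_N-m\|^2$, with $N$ as in (5). Put

$$\sigma=\max\{\gamma,(\Lambda-1)^2\},\qquad c=\frac{1}{(1+\sigma)^2V}.$$

**Theorem 5.3.** *Assume (A1) and (A2), and let $T$ be any full data regression algorithm. Compute (4) on the learning sample, separately at each $z$, with $c_i=c(1+\sigma\xi_i)$. Let $m_\xi$ be its truncation to $[-1,1]$. Use the procedure of section 5.1 with $M=\infty$, $s=4\sqrt V$, and*

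$$\Psi_{a,a'}=A\{(Y-a(Z))^2-(Y-a'(Z))^2\}.$$

*Then*

$$E\|m_n-m\|^2\le(1+\gamma)R_{n_l,c}+\frac{C_0V}{\gamma^5}\Big(\eta^2+\frac{\log n}{n}\Big). \tag{8}$$

□

The first term in (8) is the actual risk of the algorithm on uncensored data from $F$. The expected size of that sample is close to $\epsilon n$ when $\gamma$ is small and $\Lambda$ is close to one. Taking $T$ to be nearly minimax over any class of full data laws shows that its polynomial minimax rates remain attainable under censoring, whenever (A1) and (A2) hold and $\eta^2+n^{-1}\log n$ is of no larger order.

## 6 Lower Bounds

All lower bounds use the missing response structure of section 3.1. Let $W=(Z,U)$ be uniform on $[0,1]^2$ and let $Y\in\{-1,1\}$. The fits are $E_1[Y\mid W]=0$ and $\pi_1=1/2$. For $\delta_F,\delta_G\in(0,1/2]$, let $\mathcal P(\delta_F,\delta_G)$ consist of the laws with

$$E[Y\mid W]=\mu(W),\qquad \pi(W)=\frac{1+b(W)}2,\qquad |\mu|\le\delta_F,\quad |b|\le\delta_G.$$

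Conditions (A1) and (A2) hold with $\epsilon=1/2$ and $\Lambda=2$. Also $|\rho|\le4|\mu b|$, so $\eta\le4\delta_F\delta_G$. Put

$$d=\frac{\delta_F\delta_G}{4(1-\delta_G^2)},$$

so that $\eta\le16d$.

### 6.1 The Product Error

The first bound uses the familiar mixture method of Robins et al. (2009), in the form developed for fixed nuisance fits by Balakrishnan et al. (2023) and Jin and Syrgkanis (2025).

**Theorem 6.1.** *Let $\mathcal P'$ consist of the laws in $\mathcal P(\delta_F,\delta_G)$ for which $m\equiv d$ or $m\equiv-d$. There is a full data algorithm with $R_{n,c}\le4d^2\exp(-cnd^2/4)$ throughout $\mathcal P'$, for all $n$ and $c\in(0,1]$. Every estimator based on $O_1,\dots,O_n$ satisfies*

$$\sup_{\mathcal P'}E\|m_n-m\|^2\ge d^2.$$

□

A universal multiplicative bound such as (6) must therefore grow exponentially in $cn\eta^2$. A universal additive bound such as (8) must contain a term of order $\eta^2$.

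### 6.2 The Number of Calls

An *$M$-call procedure* sees $O_1,\dots,O_n$ and may randomize. It runs the algorithm on at most $M$ adaptively chosen data sets, of any sizes, and sees each returned function in full. It has no other access to the algorithm. Its final output is $m_n$.

**Theorem 6.2.** *Fix positive integers $n$ and $N$, and an $M$-call procedure.*

*(a) Let $q=\exp(-N\delta_F^2\delta_G^2/6272)$, and suppose $M\le1/(4q)$. There are a law in $\mathcal P(\delta_F,\delta_G)$ and an algorithm such that $\bar R_{N'}\le q$ for all $N'\ge N$, with $B=2$, but $E\|m_n-m\|^2\ge\delta_F^2/32$.*

*(b) Let $q=\exp(-N/2048)$, and suppose $M\le1/(4q)$. There are a law in $\mathcal P(1/2,1/2)$ with $\eta=0$ and an algorithm such that $E\|T_{N'}-m\|^2\le q$ on full data for all $N'\ge N$, but $E\|m_n-m\|^2\ge1/16$.*

*(c) Let $q$ be as in (b). For every randomized map from $O_1,\dots,O_n$ to $N$ full data records, there is a law in $\mathcal P(1/2,1/2)$ with $\eta=0$ under which the output has total variation distance at least $1-3q$ from $F^N$.* □

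In (a), the doubly robust imputation is $\tilde Y=2CY$, and $\|\beta\|\le\delta_F\delta_G$. Taking $N=n_l$ shows that the exponent in the budget of Theorem 5.2 has the right order. With fewer calls, a procedure may improve on the initial fit by no more than a constant factor.

For the law and algorithm in (b), Theorem 4.1 with $c=1/32$ and $n=64N$ gives risk at most $2q$. Part (c) shows that this is not achieved by reconstructing an uncensored sample. The signed weights in (4) preserve squared error guarantees in a situation where no such sample can be simulated.

## 7 Discussion

Under positivity and bounded likelihood ratios, double robustness in squared error does not require a special estimator or parameter. An algorithm that works on full data has a counterpart for censored data. For bounded regression, the cost is a constant fraction of the sample and a remainder of order $\eta^2+n^{-1}\log n$.

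The main drawback is computation. For a missing response, (4) with equal weights is a signed average of outputs of the algorithm, with total absolute weight at most $e^{2cn/\epsilon}$. For bounded $T$, Monte Carlo evaluation to accuracy $t$ therefore takes $O(t^{-2}e^{4cn/\epsilon})$ calls. Theorem 6.2 shows that exponential growth is necessary in general. Conditions such as stability are thus needed for fast computation, although the risk bounds can be attained without them. The algorithms in that theorem are adversarial, and linear smoothers and U-statistics of fixed order are much cheaper to handle.

Theorems 4.1 and 5.3 also require a fit of the whole conditional law of $X$, which is more demanding than a fit of a conditional mean unless the response is binary. We do not know how far (A2) can be relaxed. The proof of Theorem 4.1 uses only (3), so that theorem extends to any setting in which those two relations hold.

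## Appendix

**proof of Lemma 2.1:** Let $h=I^{-1}\phi$, so that $A\phi=lh$ and $l^TA\phi=\phi$. Then

$$E_1(A\phi)^2=E_1[h\phi]\le\epsilon^{-1}E_1\phi^2.$$

The first assertion follows from $dP/dP_1\le\Lambda^2$ and $f\le\Lambda$.

For the second, write $1-\rho=g+\bar f-\bar fg$. Since $E[g\,u(O)\mid X]=l^Tu$, we have $E[gA\phi]=E\phi$. Next,

$$E[\bar fgA\phi]=E[fgA\phi]=E_1[A\phi]=E_1h.$$

Finally, $g$ is a function of $O$ and $A\phi=E_1[h\mid O]$, so

$$E[\bar fA\phi]=E_1[A\phi/g]=E_1[h/g]=E[fh]=E_1h.$$

The last two terms cancel. □

**proof of Theorem 4.1:** By summing over an orthonormal basis, it suffices to treat real-valued $T$. Add a symbol $*$ to the full data space, and let $F_c=cF+(1-c)\delta_*$. For $u\in L^2(F_c)$, put $t=u(*)$ and let $\phi$ be the restriction of $u-t$ to the full data space. Define

$$\mathcal Ku=(1-c)u(*)+cAu=t+cA\phi.$$

Then $\mathcal K1=1$, and

$$\int u^2\,dF_c=t^2+2ct\,E\phi+c\,E\phi^2. \tag{9}$$

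Let $y=\{E(A\phi)^2\}^{1/2}$. By (3),

$$E(\mathcal Ku)^2=t^2+2ct\,E\phi+2ct\,E[\rho A\phi]+c^2y^2,$$

and $E\phi^2\ge y^2/V$. Subtracting (9), applying the Cauchy–Schwarz inequality, and maximizing over $y$ gives

$$E(\mathcal Ku)^2-\int u^2\,dF_c\le2c|t|\eta y-c(V^{-1}-c)y^2\le\frac{cV}{1-cV}\,\eta^2t^2.$$

Since $V\ge1$, we also have $(1-cV)t^2\le(1-c)t^2\le\int u^2\,dF_c$. Hence the operator norm of $\mathcal K$ satisfies

$$\|\mathcal K\|^2\le1+\frac{cV\eta^2}{(1-cV)^2}.$$

Applying this in one variable at a time, with Fubini's theorem, shows that $\|\mathcal K^{\otimes n}\|^2$ is at most the exponential factor in (6).

Now let $u_n(x_1,\dots,x_n)$ be the output of $T$ on the entries different from $*$, kept in order. Then $\int(u_n-\theta)^2dF_c^n=R_{n,c}(\theta)$. Expanding the tensor product gives $\mathcal K^{\otimes n}(u_n-\theta)=\hat T_n-\theta$, which proves (6).

If $\eta=0$, the difference $E\|\hat T_n-\theta\|^2-R_{n,c}(\theta)$ is affine in $\theta$ and is never positive. Its linear part must vanish, so the means agree. Taking $\theta$ to be the common mean compares the variances. □

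**proof of Corollary 4.2:** For fixed $n$, consider the functions

$$T_N'=T_N-\theta-\frac1{cn}\sum_{i=1}^N\psi(X_i).$$

For $N\ge1$,

$$E(T_N')^2\le2Er_N^2+\frac{2(N-cn)^2}{Nc^2n^2}E\psi^2.$$

Average over $N\sim\mathrm{Binomial}(n,c)$. The event $N\ge cn/2$ contributes $o(1/n)$. On the complement, which has exponentially small probability, $E(T_N')^2$ is bounded. Theorem 4.1 applied to $T'$, together with the linearity of (4), gives

$$E\Big|\hat T_n-\theta-\frac1n\sum_{i=1}^n(A_n\psi)(O_i)\Big|^2=o(1/n),$$

where $A_n$ is the mapping for the $n$th fit. By (3), $E[A_n\psi]=O(\eta_n)=o(n^{-1/2})$, while $E[A_0\psi]=0$. It remains to show that $A_n\psi\to A_0\psi$ in $L^2(P)$.

Use the subscripts $n$ and $0$ for the fitted and true operators. Bayes' formula gives

$$l_nh-l_0h=\frac{E[(f_n-1)(h-l_0h)\mid O]}{E[f_n\mid O]},\qquad l_n^Tu-l_0^Tu=E[(g_n-1)u\mid X].$$

Both tend to zero in $L^2(P)$ by dominated convergence. By (A1) and (A2), the operators $l_n$, $l_n^T$, and $I_n^{-1}$ are uniformly bounded in the true $L^2$ norms. The operator $I_0$ is invertible because $P(\Delta=1\mid X)\ge\epsilon/\Lambda$. Thus

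$$I_n^{-1}\psi-I_0^{-1}\psi=I_n^{-1}(I_0-I_n)I_0^{-1}\psi\to0,$$

and so $A_n\psi\to A_0\psi$. □

**proof of Lemma 5.1:** We first show that a candidate as good as $m_{\xi^*}$ appears early in the list. Let $j^*$ be the first $j\ge1$ with $\|m^{(j)}-m\|\le\|m_{\xi^*}-m\|$, and put

$$p(\xi)=2^{-n_l}\,\#\{\xi':\|m_{\xi'}-m\|\le\|m_\xi-m\|\}.$$

Given the learning sample and $\xi^*$, the index $j^*$ is geometric with mean $1/p(\xi^*)$. Jensen's inequality gives $E(j^*)^{1/4}\le E\,p(\xi^*)^{-1/4}$.

For uniform $\xi$, we have $\Pr(p(\xi)\le t)\le t$, and hence $E\,p(\xi)^{-1/2}\le2$. Relative to uniform signs, the joint law of the learning sample and $\xi^*$ has density $\prod_i(1+\xi_iv(O_i))$. The second moment of this density is $(1+Ev^2)^{n_l}$. By the Cauchy–Schwarz inequality,

$$E(j^*)^{1/4}\le\sqrt2\,\exp(nEv^2/2).$$

The inequalities of Jensen and Markov now give

$$E\log j^*\le2\log2+2nEv^2,\qquad \Pr(j^*>M)\le1/n. \tag{10}$$

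We next analyze the selection, conditionally on the candidates. Write $x_j=\|m^{(j)}-m\|$. For retained $j,k$, the number $K$ of blocks satisfies $K\le17(L_j+L_k)\le n_t$, so each block has at least $n_t/(2K)$ records. By (7) and Chebyshev's inequality, a block mean differs from its expectation by more than $s(x_j+x_k)\sqrt{8K/n_t}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le n^{-4}j^{-2}k^{-2}$.

Outside an event of probability $3n^{-4}$, all retained pairs therefore satisfy

$$|D_{jk}-x_j^2+x_k^2|\le(x_j+x_k)\Big\{\omega+s\sqrt{136(L_j+L_k)/n_t}\Big\}.$$

Put $\kappa=\gamma/5$ and $S_j=x_j^2+\lambda L_j$, and note that $\lambda=136s^2/(\kappa^2n_t)$. Using $xy\le\kappa x^2/2+y^2/(2\kappa)$, we obtain

$$|D_{jk}+\lambda(L_j-L_k)-(S_j-S_k)|\le\kappa(S_j+S_k)+\omega^2/\kappa.$$

Let $S_{\min}$ be the least $S_j$ over retained indices. At an index attaining it, the criterion of step 3 is at most $2\kappa S_{\min}+\omega^2/\kappa$. At the selected index $\hat j$, the criterion is at least $(1-\kappa)S_{\hat j}-(1+\kappa)S_{\min}-\omega^2/\kappa$. Consequently,

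$$\|m_n-m\|^2\le S_{\hat j}\le\frac{1+3\kappa}{1-\kappa}S_{\min}+\frac{2\omega^2}{\kappa(1-\kappa)}\le(1+\gamma)S_{\min}+\frac{13\omega^2}{\gamma}.$$

If $j^*$ is retained, it follows that

$$\|m_n-m\|^2\le(1+\gamma)\big\{\|m_{\xi^*}-m\|^2+\lambda L_{j^*}\big\}+13\omega^2/\gamma. \tag{11}$$

If $34L_{j^*}>n_t$, then $\lambda L_{j^*}>4$, and (11) holds because the loss never exceeds $4$. Thus (11) fails with probability at most $3n^{-4}+1/n$. Taking expectations, and using (10) and $\lambda\le3400s^2/(\gamma^3n)$, proves the lemma. □

**proof of Theorem 5.2:** We have $\Psi_{a,a'}=(a'-a)(2\tilde Y-a-a')$, so (7) holds with $s=4B$ and $\omega=2\|\beta\|$. Take $v=-\beta(Z)/(2B)$, which lies in $[-1,1]$ because $|\beta|\le B+1$.

The pairs $(Z_i,\tilde Y_i+2B\xi_i^*)$ are i.i.d. Their responses are bounded by $3B$ and have conditional mean exactly $m(Z_i)$. Hence $E\|m_{\xi^*}-m\|^2\le\bar R_{n_l}$, and Lemma 5.1 applies with $Ev^2=\|\beta\|^2/(4B^2)$. □

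**proof of Theorem 5.3:** The function $\phi=(Y-a)^2-(Y-a')^2$ satisfies $|\phi|\le4|a-a'|$ and $E\phi=\|a-m\|^2-\|a'-m\|^2$. By (3), condition (7) holds with $s=4\sqrt V$ and $\omega=4\sqrt V\eta$.

By (A2), $|\rho|\le(\Lambda-1)^2\le\sigma$, so we may take $v=-\rho/\sigma$. The pairs $(O_i,\xi_i^*)$ are i.i.d., and $E[1+\sigma\xi_i^*\mid O_i]=1-\rho(O_i)$. In the notation of the proof of Theorem 4.1, define for a single pair

$$\mathcal K^*u=t+c(1+\sigma\xi_1^*)(A\phi)(O_1).$$

By (3) and the choice of $c$,

$$E(\mathcal K^*u)^2\le t^2+2ct\,E\phi+c^2(1+\sigma)^2V\,E\phi^2=\int u^2\,dF_c.$$

Thus $\mathcal K^*$ is a contraction that preserves constants, and so is its $n_l$-fold tensor product.

Apply that product to the output of $T$ at a fixed $z$, minus $m(z)$. The result is (4) at $z$, with weights $c(1+\sigma\xi_i^*)$, minus $m(z)$. Truncation can only reduce the error, so

$$E|m_{\xi^*}(z)-m(z)|^2\le E|T_N(z)-m(z)|^2,\qquad N\sim\mathrm{Binomial}(n_l,c).$$

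Integrating over $z$ gives $E\|m_{\xi^*}-m\|^2\le R_{n_l,c}$. Lemma 5.1, with $Ev^2\le\eta^2/\gamma^2$, gives (8). □

For the lower bounds, divide $[0,1]$ into $K$ equal intervals. We let $K\to\infty$ with everything else fixed. Let $\mathcal E$ be the event that the $Z_i$ lie in distinct intervals and the $U_i$ lie in distinct intervals. Its probability tends to one.

Let $\chi(U)$ equal $1$ on one half of each interval and $-1$ on the other half, with the order chosen by independent fair coins. For functions $\zeta(Z)$ and $\tau(Z)$ bounded by one and independent of $\chi$, put

$$b=\delta_G\chi,\qquad \mu=\frac{\delta_F(\zeta+\tau\chi)}{4(1+\delta_G\chi)}. \tag{12}$$

This law belongs to $\mathcal P(\delta_F,\delta_G)$. Averaging over $U$ gives

$$m=r\zeta-d\tau,\qquad r=\frac{\delta_F}{4(1-\delta_G^2)}.$$

Given $W$, the event $C=0$ has probability $(1-b)/2$, and the event $C=1$, $Y=y$ has probability $(1+b)(1+y\mu)/4$. On $\mathcal E$, the values $\chi(U_i)$ are independent fair signs. After averaging over $\chi$, the records are therefore conditionally independent given $(W_1,\dots,W_n,\zeta,\tau)$, with

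$$\Pr(C_i=0)=\tfrac12,\qquad \Pr(C_i=1,Y_i=y)=\tfrac14\{1+y\,\delta_F\zeta(Z_i)/4\}. \tag{13}$$

These probabilities do not involve $\tau$.

**proof of Theorem 6.1:** Take $T_N=d\,\mathrm{sgn}(\sum_iY_i)$. By Hoeffding's inequality, its risk is at most $4d^2e^{-Nd^2/2}$. For binomial $N$,

$$Ee^{-Nd^2/2}=\{1-c(1-e^{-d^2/2})\}^n\le e^{-cnd^2/4}.$$

For the lower bound, use (12) with $\zeta=0$ and with $\tau$ a single fair sign. By (13), on $\mathcal E$ the data are independent of $m\equiv-d\tau$. The average risk of any estimator is thus at least $d^2\Pr(\mathcal E)$, which tends to $d^2$. □

**proof of Theorem 6.2:** In each part we draw the law at random, so that $m$ takes i.i.d. values of mean zero on the $K$ intervals. The algorithm returns $m$ on data sets that it *accepts*, and returns zero otherwise. It accepts only data sets with at least $N$ records whose first $N$ covariates $z_i$ lie in distinct intervals. A further acceptance condition is given below.

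We begin with a step common to (a) and (b). We may assume $|m_n|\le1$. Run the procedure with an algorithm that always returns zero, and call its output $m_0$. In this run, the queries and $m_0$ depend only on the data and the procedure's own randomness. The real run is identical unless one of these queries is accepted.

Suppose that, on $\mathcal E$, each such query is accepted with conditional probability at most $q$. The two runs then agree with probability at least $3/4-o(1)$. Given the data, the values of $m$ on intervals containing no $Z_i$ remain independent with mean zero. Hence

$$E|\langle m_0,m\rangle|\le n/K+K^{-1/2}.$$

Also, $\|m\|^2$ converges in probability to a constant $a_0$. Since $\|m_0-m\|^2\ge\|m\|^2-2\langle m_0,m\rangle$, the risk averaged over the random law satisfies

$$E\|m_n-m\|^2\ge\tfrac34a_0-o(1). \tag{14}$$

*(a)* Use (12), with $\zeta$ and $\tau$ taking independent fair signs on the intervals. Then $a_0=r^2+d^2\ge\delta_F^2/16$. The algorithm accepts if, in addition, $|y_i|\le6$ for $i\le N$ and

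$$\sum_{i=1}^N\tau(z_i)\{r\zeta(z_i)-y_i\}\ge Nd/2.$$

The summands are bounded by $7$. Under any law in the definition of $\bar R_{N'}$, they are i.i.d. with mean $d$. By Hoeffding's inequality, rejection has probability at most $e^{-Nd^2/392}+N^2/K\le q+N^2/K$. Since $\|m\|^2\le1/4$, we get $\bar R_{N'}\le q$ for large $K$.

On $\mathcal E$, condition on the data, on $\zeta$, and on the procedure's randomness. By (13), the values of $\tau$ are still independent fair signs. Hoeffding's inequality bounds the acceptance probability of each query by $e^{-Nd^2/392}\le q$. Now (14) shows that, for large $K$, some realization has risk at least $\delta_F^2/32$.

*(b)* Let $(\mu,b)$ depend only on $Z$. Independently on each interval, draw it uniformly from the four points $(\pm\frac12,0)$ and $(0,\pm\frac12)$. Then $\mu b=0$, so $\eta=0$. Also $m=\mu$ and $a_0=1/8$. The algorithm accepts if, in addition, $|y_i|\le1$ for $i\le N$ and

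$$\sum_{i=1}^N\{\mu(z_i)y_i-b(z_i)/2\}\ge3N/32. \tag{15}$$

The summands lie in $[-\frac12,\frac12]$. On full data, their mean is $\int(\mu^2-b/2)$, which converges in probability to $1/8$. Call a realization *good* if this mean is at least $7/64$. For a good realization, Hoeffding's inequality bounds the rejection probability by $q+N^2/K$. The full data risk is then at most $q$ for large $K$.

On $\mathcal E$, the pairs $(\mu,b)$ on different intervals are independent given the data. One record has likelihood $(1-b)/2$ if its response is missing, and $(1+b+y\mu)/4$ if its response is $y$. The posterior mean of $(\mu,b)$ is therefore

- $(0,0)$ on an interval with no record;
- $(0,-1/8)$ on an interval with a missing response;
- $(y/8,1/8)$ on an interval with response $y$.

In every case, and for any $y_i\in[-1,1]$ that the procedure supplies, the summand in (15) has conditional mean at most $1/16$. By Hoeffding's inequality, each query is accepted with probability at most $e^{-N/512}\le q$. The loss is bounded, so realizations that are not good contribute $o(1)$ to (14). For large $K$, some good realization thus has risk at least $1/16$.

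*(c)* Use the random law and acceptance rule of (b), and treat the output of the map as a single query. Averaged over the law, it is accepted with probability at most $q+o(1)$. The same bound therefore holds for some good realization. Under that realization, a sample from $F^N$ is accepted with probability at least $1-q-o(1)$. The difference exceeds $1-3q$ for large $K$. □
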